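\documentclass[runningheads]{llncs}
\usepackage{amsmath}
\usepackage{amsfonts}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}

\begin{document}
\title{Beyond Lower Quotas: Tight Limits on Randomized Set Selection with Upper Quotas and Parity Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Limits on Randomized Set Selection with Upper Quotas and Parity}
\institute{}
\maketitle

\begin{abstract}
Lotteries over feasible sets are a standard way to make selection algorithms fair to demographic groups. A reduction of Tang and Yuan implies that lower quotas are never an obstacle: a $\rho$-approximation for submodular maximization over any family of feasible sets yields a $\rho$-approximate lottery that meets all lower quotas up to the factor $\rho$. We prove that no such theorem holds for upper quotas or for parity between groups. Suppose that every non-negative submodular function can be maximized almost exactly over a down-closed family. Add one upper quota $k$ on the expected number of selected items, or require parity between two groups, the smaller of size $k$. Then no black-box algorithm with polynomially many queries achieves a ratio better than $k^{-1+\epsilon}$, even for a coverage objective and even if it may violate the constraint by $k^2$. This is tight, since a lottery over single items achieves $\Omega(1/k)$. We also give explicit families over which monotone submodular maximization has a $(1-1/e)$-approximation, while both fair problems are NP-hard to approximate within a polynomial factor. The proofs rest on a new inequality that extends concentration of measure on the Hamming cube from sets to all non-negative submodular functions.
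\end{abstract}

\section{Introduction}
Algorithms now choose committees \cite{chv}, the seeds of outreach campaigns \cite{tsang}, and the products that shoppers see \cite{cgs}. In each of these settings, the set with the highest total utility may neglect an entire group. A common remedy is to draw the set at random and to require that every group be treated fairly in expectation. A designer who already has a good algorithm for the original problem would like to add this requirement without starting over.

Tang and Yuan \cite{ty} proposed a general framework for this task. There is a family $\F$ of feasible sets, a global utility $f$, and group utilities $g_1,\dots,g_m$. The goal is a random feasible set $S$ that maximizes $\E f(S)$ under one of three kinds of constraints: lower quotas on $\E g_t(S)$ (problem \textbf{P.0}), lower and upper quotas (\textbf{P.A}), or parity between groups (\textbf{P.B}). They reduce each problem to maximizing a weighted sum $f+\sum_t\omega_tg_t$ over $\F$. For lower quotas the weights are non-negative. If the utilities are non-negative and submodular, then so is the sum, and any algorithm for submodular maximization over $\F$ can be used as it is. For upper quotas and parity the weights can be negative. Here their applications use special algorithms \cite{svw,qi} and are stated for a cardinality constraint only.

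This leaves open how far the framework really extends. \emph{If submodular maximization over a down-closed family is easy, is it still easy under upper quotas or parity?} There are reasons to expect so. An upper quota resembles a knapsack constraint, and for matroids, matchings and other standard families one extra knapsack constraint costs only a constant factor \cite{cvz}. Moreover, the quota need only hold on average, and items can always be discarded. We show that the answer is nevertheless no. Our contributions are as follows.

\begin{itemize}
\item We determine the loss of black-box reductions (Theorem \ref{thm:main}). Even with a $(1-1/k)$-approximation oracle for all non-negative submodular functions over $\F$, one upper quota $k$ or one parity constraint forces a loss of $k^{1-\epsilon}$. Ignoring the oracle and randomizing over single items loses only $O(k)$ (Proposition \ref{prop:single}). The same oracle solves \textbf{P.0} almost exactly.
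\item We prove a separation that involves no oracle for $\F$ (Theorem \ref{thm:np}). Over certain explicit families, every monotone submodular function can be maximized within $1-1/e$ in polynomial time. Over the same families, \textbf{P.A} and \textbf{P.B} are NP-hard to approximate within $n^{-c}$, where $n$ is the number of items and $c>0$ is a constant.
\item Our main tool is a concentration inequality (Theorem \ref{thm:conc}). For \emph{any} non-negative submodular function whose items are the points of $\{0,1\}^d$, a random point has exponentially small marginal value once a random Hamming ball of radius $\delta d$ has been selected.
\item We derive lower bounds for adding a cardinality constraint, for submodular maximization with item costs, and for the $80\%$-rule. We also show that the loss disappears for gross substitutes objectives.
\end{itemize}

\paragraph{Additional Related Work.}
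Quotas that hold in expectation have been studied under cardinality constraints \cite{chv,tym,ty} and matroid constraints \cite{etnv,mst}. Pairwise fairness has been studied in assortment planning \cite{cgs}. These algorithms all use the structure of the feasible family. The closest lower bound we know is due to Bruggmann and Zenklusen \cite{bz}, who show that a \emph{linear} optimization oracle does not suffice for submodular maximization. We follow their pattern of hiding special feasible sets behind standard ones. The new difficulty is that our standard sets must be nearly optimal for every submodular objective, including $f$ itself. We are not aware of an earlier super-constant separation between submodular maximization over a down-closed family and the same problem with one added budget.

Theorem \ref{thm:conc} extends the classical concentration, or blowing-up, property of the cube \cite{harper,agk}, with a weaker exponent. It is different from the known concentration of the value of a submodular function on a random set \cite{von}. For ranks of matrices, bounds in a similar spirit follow from the polynomial method \cite{gh}. Our proof borrows two ideas from metric geometry. One is to connect two independent points by a stationary path, as in the Maurey--Pisier argument \cite{pisier}. The other is to compare long straight moves with short random ones, as in the study of Markov type and metric cotype \cite{ball,mn}. The NP-hardness proof uses Parvaresh--Vardy codes \cite{pv} as analyzed by Guruswami, Umans and Vadhan \cite{guv}.

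\section{Preliminaries and Problem Statement}
Let $V$ be a set of $n$ items. For a set function $h$, write $h(A\mid T)=h(A\cup T)-h(T)$ and $h(y\mid T)=h(\{y\}\mid T)$. The function is \emph{submodular} if $h(A\mid T')\le h(A\mid T)$ whenever $T\subseteq T'$ and $A\cap T'=\emptyset$. It is a \emph{coverage} function if each item covers some elements of a universe with non-negative weights and $h(S)$ is the total weight covered by $S$. Coverage functions are monotone and submodular.

Throughout, $\F\subseteq 2^V$ is non-empty and \emph{down-closed}, meaning that subsets of feasible sets are feasible. The utilities $f,g_1,\dots,g_m$ are non-negative and vanish on $\emptyset$. A \emph{lottery} is a random set $S$ with values in $\F$. The three problems of \cite{ty} are the following, and $OPT$ denotes the optimal value of the one under discussion.

\begin{center}
\framebox[0.85\textwidth][c]{
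\begin{minipage}[t]{0.8\textwidth}
\small
Maximize $\E f(S)$ over lotteries $S$ \textbf{subject to:}\\[2pt]
\textbf{P.0}\quad $\E g_t(S)\ge\alpha_t$ for all $t\in[m]$;\\
\textbf{P.A}\quad $\alpha_t\le \E g_t(S)\le\beta_t$ for all $t\in[m]$;\\
\textbf{P.B}\quad $\E g_t(S)-\E g_{t'}(S)\le\gamma$ for all $t,t'\in[m]$.
\end{minipage}}
\end{center}

A $(\rho,\mu)$-approximation for \textbf{P.0} or \textbf{P.A} has value at least $\rho\cdot OPT$ and satisfies the constraints with each $\alpha_t$ replaced by $\mu\alpha_t$. The subproblem \textsc{FairMax} of \cite{ty} asks, given weights $\omega\in\mathbb{R}^m$, for a set $A\in\F$ such that
\begin{equation}\label{eq:fairmax}
f(A)+\sum_t\omega_tg_t(A)\ \ge\ \rho f(S)+\mu\sum_t\omega_tg_t(S)\qquad\text{for all }S\in\F.
\end{equation}
Here $\rho,\mu\in[0,1]$. Theorems 1--3 of \cite{ty} state the following, up to an arbitrarily small additive error. A polynomial-time algorithm for (\ref{eq:fairmax}) for all $\omega\ge0$ gives a $(\rho,\mu)$-approximation for \textbf{P.0}. One for all $\omega\in\mathbb{R}^m$ gives a $(\rho,\mu)$-approximation for \textbf{P.A} and a feasible $\rho$-approximation for \textbf{P.B}.

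\begin{definition}[Black-box algorithm]
A \emph{$\rho$-solver} for $\F$ takes any non-negative submodular function $h$ and returns $A\in\F$ with $h(A)\ge\rho\max_{S\in\F}h(S)$. A \emph{black-box algorithm} knows $V$, the utilities and the fairness constraints, and has unlimited computation and randomness. It learns about $\F$ only through \emph{queries}. A query is either a membership test or a call to a solver on a function of the algorithm's choice. The algorithm must output a set in $\F$, and this random output is its lottery.
\end{definition}

An algorithm that computes a distribution explicitly fits this definition by sampling from it. For submodular utilities and $\omega\ge0$, one call to a $\rho$-solver achieves (\ref{eq:fairmax}) with $\mu=\rho$. Hence \textbf{P.0} has a black-box $(\rho,\rho)$-approximation with polynomially many queries.

We use two standard facts. First, let $h$ be non-negative and submodular, and let the random set $R$ contain each item with probability at most $p$, not necessarily independently. Then for every fixed set $T$, by \cite[Lemma 2.2]{bfns},
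\begin{equation}\label{eq:sample}
\E\, h(T\cup R)\ge(1-p)\,h(T).
\end{equation}
Second, if $X$ is a sum of independent indicator variables with $\E X\le\nu\le a$, the Chernoff bound gives
\begin{equation}\label{eq:chernoff}
\Pr[X\ge a]\le(e\nu/a)^a.
\end{equation}

\section{Inapproximability of \textbf{P.A} and \textbf{P.B}}
Our lower bounds need only the simplest constraints, in which a group's utility is its number of selected members.

\begin{definition}[Quota and Parity]
\textsc{Quota}$(k)$ is the case of \textbf{P.A} with the single constraint $\E|S|\le k$. \textsc{Parity}$(k)$ is the case of \textbf{P.B} in which $V$ is split into groups $V_1,V_2$ with $|V_1|=k$ and the constraint is $\E|S\cap V_1|=\E|S\cap V_2|$. In either problem, a lottery is \emph{weakly fair} if it violates the constraint by an additive amount of at most $k^2$.
\end{definition}

The empty set satisfies both constraints, so feasibility is never in question. We now state the two main results.

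\begin{theorem}\label{thm:main}
For every $\epsilon\in(0,1)$ there is an integer $D$ with the following property. For every sufficiently large power of two $k$, there are instances of \textsc{Quota}$(k)$ and \textsc{Parity}$(k)$ with $n=k^D$ items and a coverage objective $f$ such that, for either instance and any black-box algorithm making at most $2^{k^{\epsilon/3}}$ queries, there are a down-closed family $\F$ with $OPT>0$ and a $(1-1/k)$-solver for $\F$ on which the output $S$ is not weakly fair or has
\[\E f(S)\le k^{-1+\epsilon}\cdot OPT.\]
\end{theorem}

\begin{theorem}\label{thm:np}
There is a constant $c>0$ such that every CNF formula $\varphi$ determines a set $V$ of $n$ items, a number $k$, groups $V_1,V_2$ and a coverage function $f$, all computable in polynomial time, and a down-closed family $\F_\varphi\subseteq2^V$ with the following properties.
\begin{enumerate}
\item[(a)] Given $\varphi$, membership in $\F_\varphi$ is decidable in polynomial time.
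\item[(b)] Given $\varphi$ and a value oracle, every non-negative monotone submodular function can be maximized over $\F_\varphi$ within $1-1/e$ in deterministic polynomial time. For non-monotone functions, any ratio $\rho$ achievable over partition matroids gives the ratio $(1-1/k)\rho$ over $\F_\varphi$.
\item[(c)] In both \textsc{Quota}$(k)$ and \textsc{Parity}$(k)$, if $\varphi$ is satisfiable then $OPT\ge k/4$. Otherwise every weakly fair lottery has value at most $n^{-c}\cdot k/4$.
\end{enumerate}
\end{theorem}

By (b), \textbf{P.0} with monotone submodular utilities has a $(1-1/e,1-1/e)$-approximation over $\F_\varphi$, just as under a cardinality constraint. By (c), beating the ratio $n^{-c}$ for \textbf{P.A} or \textbf{P.B} over $\F_\varphi$ is NP-hard.

The exponent in Theorem \ref{thm:main} is best possible. Fair lotteries for \textsc{Quota}$(k)$ and \textsc{Parity}$(k)$ have expected size at most $2k$, so the next observation gives a feasible $1/(2k)$-approximation for both.

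\begin{proposition}\label{prop:single}
Let $f$ be submodular and let each $g_t$ be additive. Suppose we are given $\kappa\ge1$ such that some optimal lottery has expected size at most $\kappa$. Then $n$ membership tests suffice for a $(1/\kappa,1/\kappa)$-approximation of \textbf{P.A} and for a feasible $1/\kappa$-approximation of \textbf{P.B}.
\end{proposition}
\begin{proof}
Let $p_y$ be the probability that the optimal lottery contains $y$. Select $\{y\}$ with probability $p_y/\kappa$, and $\emptyset$ with the remaining probability. This divides each expected group utility by $\kappa$. By subadditivity, its value is at least $OPT/\kappa$. A linear program over the feasible singletons finds a lottery with the same guarantees. \qed
\end{proof}

The idea behind both theorems is as follows. The items are the points of a Hamming cube, and all balls of a small radius are feasible. We choose $f$ so that every subset of a ball with $O(k^2)$ points has little value. Balls are therefore useless to a fair lottery. We then hide one valuable feasible set of $k$ random points. The key step is to show that for \emph{any} submodular function, some ball together with a few extra points is almost as good as a random $k$-set. A solver thus has no need to reveal the hidden set. We prove Theorem \ref{thm:main} in this section and Theorem \ref{thm:np} in the appendix.

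\subsection{A Concentration Inequality for Submodular Functions}
Let $d\ge1$ and $M\ge2$ be integers, let $\delta=6/\sqrt M$, and let $V=\{0,1\}^d$. Write $B_x$ for the set of points within Hamming distance $\delta d$ of $x$, and $a^+$ for $\max(a,0)$.

\begin{theorem}\label{thm:conc}
Let $h:2^V\to\mathbb{R}_{\ge0}$ be submodular, and let $G$ be the largest value of $h$ on a subset of a ball $B_x$. For independent uniform points $x,y\in V$,
\[\E\big[h(y\mid B_x)^+\big]\ \le\ 10M\cdot2^{-d/(4M^2)}\cdot G.\]
\end{theorem}

If $h(S)$ indicates whether $S$ meets a fixed set $A$, the left side equals $\Pr[y\in A]\cdot\Pr[\mathrm{dist}(x,A)>\delta d]$, which is the quantity bounded by classical concentration. If $h$ is the rank function of a matroid of rank $2^{o(d)}$ on the cube, the theorem says that for fixed $\delta$ a random ball spans almost every point.

To prove the theorem we need a notion of marginal value that behaves well without monotonicity. Define
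\[\Delta(A\mid T)=\max_{A'\subseteq A}h(A'\mid T)\ge0,\qquad h^*(A)=\max_{A'\subseteq A}h(A').\]
For $T\subseteq T'$ and $A'\subseteq A$, submodularity gives $h(A'\mid T')=h(A'\setminus T'\mid T')\le h(A'\setminus T'\mid T)$. Therefore
\begin{equation}\label{eq:mono}
h(A\mid T')\le\Delta(A\mid T')\le\Delta(A\mid T)\qquad\text{for }T\subseteq T'.
\end{equation}
Every singleton lies in a ball, so no item has marginal value above $G$. Hence for all $A$ and $x$,
\begin{equation}\label{eq:crude}
\Delta(A\mid B_x)\le G\,|A\setminus B_x|,\qquad h^*(A)\le G\,(1+|A\setminus B_x|).
\end{equation}

\begin{lemma}\label{lem:iid}
Let $C_1,\dots,C_{J+1}$ be independent and identically distributed random sets, and let $C=C_1\cup\dots\cup C_J$. Then $\E\,\Delta(C_{J+1}\mid C)\le\E\,h^*(C)/J$.
\end{lemma}
\begin{proof}
Let $C_{<i}=C_1\cup\dots\cup C_{i-1}$. For $i\le J$, choose $C_i'\subseteq C_i\setminus C_{<i}$ with $h(C_i'\mid C_{<i})=\Delta(C_i\mid C_{<i})$. By non-negativity and submodularity,
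\[h^*(C)\ge\sum_{i=1}^Jh(C_i'\mid C_1'\cup\dots\cup C_{i-1}')\ge\sum_{i=1}^J\Delta(C_i\mid C_{<i}).\]
Each term satisfies $\E\,\Delta(C_i\mid C_{<i})=\E\,\Delta(C_{J+1}\mid C_{<i})\ge\E\,\Delta(C_{J+1}\mid C)$ by (\ref{eq:mono}). \qed
\end{proof}

We now prove Theorem \ref{thm:conc} in four steps. Set $J=\lfloor2^{d/(4M^2)}\rfloor$. Since $J^{M+1}\le2^{d/(2M)}$ and $\delta\ge1/(2M)$, we have
\begin{equation}\label{eq:J}
J^M2^{-\delta d}\le1/J\qquad\text{and}\qquad J^Me^{-d/(2M)}\le1/J.
\end{equation}

\paragraph{Walking from $x$ to $y$ in a straight line.}
Let $\chi:\mathbb{Z}_{2M}\to\{0,1\}$ equal $0$ on $\{0,\dots,M-1\}$ and $1$ elsewhere, and apply it to vectors coordinatewise. A \emph{step} is a random vector with $d$ independent coordinates, each equal to $0,1,-1$ with probabilities $\frac12,\frac14,\frac14$. Draw $z$ uniformly from $\mathbb{Z}_{2M}^d$ and an independent step $v$. Put
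\[z_j=z+jv\quad(0\le j\le M),\qquad x=\chi(z_0),\qquad y=\chi(z_M).\]
Each $z_j$ is uniform and independent of $v$. Adding $\pm M$ flips $\chi$, so $y_i=x_i$ exactly when $v_i=0$. Thus $x$ and $y$ are independent and uniform.

\paragraph{Growing a random tree at each point of the walk.}
For $\zeta\in\mathbb{Z}_{2M}^d$, define random subsets of $V$ by
\[T_0(\zeta)=\{\chi(\zeta)\},\qquad T_r(\zeta)=\bigcup_{i=1}^JT_{r-1}(\zeta+v^{(i)}),\]
where all steps $v^{(i)}$ in the recursion are fresh and independent. Let $A_j=T_{M-j}(z_j)$, again with fresh steps for each $j$. In particular $A_M=\{y\}$. The set $A_j$ consists of at most $J^M$ \emph{leaves}. Each leaf has the form $\chi(z_j+W)$, where $W$ is a sum of $M-j$ fresh steps.

These trees stay close to their roots. For a uniform $a\in\mathbb{Z}_{2M}$ and an integer $w$ with $|w|\le M$, we have $\Pr[\chi(a+w)\ne\chi(a)]=|w|/M$. Also $\E|W_i|\le\sqrt M$. So a leaf differs from $\chi(z_j)$ in each coordinate independently, with probability at most $1/\sqrt M$. By (\ref{eq:chernoff}), it lies outside $B_{\chi(z_j)}$ with probability at most $(e/6)^{\delta d}\le2^{-\delta d}$. By (\ref{eq:J}), $\E|A_j\setminus B_{\chi(z_j)}|\le1/J$. Now (\ref{eq:crude}) gives
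\begin{equation}\label{eq:trees}
\E\,\Delta(A_0\mid B_x)\le G/J\qquad\text{and}\qquad\E\,h^*(A_j)\le2G\ \text{ for all }j.
\end{equation}

\paragraph{Bounding the gain from each tree.}
Fix $j\ge1$ and condition on $z_{j-1}$. Since $v$ is independent of $z_{j-1}$, it still has the distribution of a step. Hence $A_j=T_{M-j}(z_{j-1}+v)$ and the $J$ sets whose union defines $A_{j-1}$ are independent and identically distributed. Applying Lemma \ref{lem:iid}, averaging over $z_{j-1}$ and using (\ref{eq:trees}), we get $\E\,\Delta(A_j\mid A_{j-1})\le2G/J$.

Let $R=A_0\cup\dots\cup A_{M-1}$ and $Z=\Delta(A_0\mid B_x)+\sum_{j=1}^M\Delta(A_j\mid A_{j-1})\ge0$. Add $A_0,\dots,A_M$ to $B_x$ in this order and apply (\ref{eq:mono}) each time. We obtain
\begin{equation}\label{eq:chain}
h(B_x\cup R\cup\{y\})\le h(B_x)+Z,\qquad\E Z\le(2M+1)G/J.
\end{equation}
For monotone $h$ this already proves the theorem.

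\paragraph{Removing the trees.}
For general $h$ we must show that $R$ does not destroy value. Let $p(x,y)=\max_{u\in V}\Pr[u\in R\mid x,y]$. We claim that $\E\,p(x,y)\le M/J$.

Consider one leaf $\lambda$ of some $A_j$ with $j<M$. Write $\lambda=\chi(\zeta+v')$, where $v'$ is its last step. Then $\zeta$ is uniform and $v'$ is independent of $(\zeta,x,y)$. The triples $(x_i,y_i,\lambda_i)$ are independent over $i$, so
\[\E\max_u\Pr[\lambda=u\mid x,y]=\prod_{i=1}^d\E\max_{b\in\{0,1\}}\Pr[\lambda_i=b\mid x_i,y_i].\]
By convexity, the $i$-th factor can only increase if we also condition on $\zeta_i$. With probability $2/M$ we have $\zeta_i\in\{0,M-1,M,2M-1\}$, and in that case the last step changes the bit with probability $1/4$. So each factor is at most $1-1/(2M)$. There are at most $MJ^M$ leaves in all, and a union bound with (\ref{eq:J}) proves the claim.

Now condition on $(x,y)$ and apply (\ref{eq:sample}) with $T=B_x\cup\{y\}$. Together with (\ref{eq:chain}), this gives
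\[(1-p(x,y))\,h(B_x\cup\{y\})\le h(B_x)+\E[Z\mid x,y].\]
By (\ref{eq:crude}), $h(B_x\cup\{y\})\le2G$. Hence $h(y\mid B_x)\le\E[Z\mid x,y]+2G\,p(x,y)$. The right side is non-negative, so it also bounds $h(y\mid B_x)^+$. Its expectation is at most $(4M+1)G/J$. Since $J\ge\frac12\cdot2^{d/(4M^2)}$, Theorem \ref{thm:conc} follows. \qed

\subsection{The Hard Instance}\label{sec:instance}
The construction has one parameter $\eta\in(0,1/2]$. Choose $\theta\in(0,1/2)$ whose binary entropy is at most $\eta$. Choose $M$ so large that $\delta=6/\sqrt M$ satisfies $(e\delta/\theta)^\theta\le1/4$. In particular $\delta\le\min(\theta,1/4)$. Let
\[D=30M^2,\qquad k=2^s,\qquad d=Ds,\qquad V=\{0,1\}^d,\qquad n=k^D,\]
where $s$ is sufficiently large in terms of $\eta$.

View each item as a binary matrix with $D$ rows and $s$ columns. For $\pi\in[D]^s$, let $\pi(y)=(y_{\pi_1,1},\dots,y_{\pi_s,s})\in\{0,1\}^s$ be the string obtained by reading one entry of each column. The objective is
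\[f(S)=\E_\pi\,\big|\{\pi(y):y\in S\}\big|,\qquad\pi\text{ uniform in }[D]^s.\]
This is a coverage function on a universe of $(2D)^s\le n$ elements, in which $y$ covers the pairs $(\pi,\pi(y))$. It satisfies $f\le k$ and $f(\{y\})=1$. For an integer $\ell\ge0$, define the down-closed family
\[\F_\ell=\{S\subseteq V:\ |S\setminus B_x|\le\ell\text{ for some }x\in V\}.\]
The ball $B_0$ around the all-zero point has at least $2^{\lfloor\delta d\rfloor}\ge2k$ points. Let $V_1$ consist of $k$ of them, and let $V_2=V\setminus V_1$.

The first lemma says that, for $f$, small sets in $\F_\ell$ are much worse than random sets.

\begin{lemma}\label{lem:f}
(i) Every $S\in\F_\ell$ has $f(S)\le k^\eta+\ell+|S|/k^2$.
(ii) If $y_1,\dots,y_k$ are random items and $y_i\oplus y_j$ is uniform for all $i\ne j$, then $\E f(\{y_1,\dots,y_k\})\ge k/2$.
\end{lemma}
\begin{proof}
(i) Let $|S\setminus B_x|\le\ell$. For $y\in B_x$, the distance between $\pi(x)$ and $\pi(y)$ is a sum of $s$ independent indicators with mean $\mathrm{dist}(x,y)/D\le\delta s$. By (\ref{eq:chernoff}), it exceeds $\theta s$ with probability at most $(e\delta/\theta)^{\theta s}\le k^{-2}$. By the entropy bound, at most $2^{\eta s}=k^\eta$ strings lie within distance $\theta s$ of $\pi(x)$. So $f(S\cap B_x)\le k^\eta+|S|/k^2$. Each remaining item adds at most $1$.

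(ii) For fixed $\pi$, each pair satisfies $\pi(y_i)=\pi(y_j)$ with probability $1/k$. The expected number of distinct strings is therefore at least $k-\binom k2/k\ge k/2$. \qed
\end{proof}

\begin{lemma}\label{lem:fair}
Let $\F\supseteq\F_\ell$. The following hold for both \textsc{Quota}$(k)$ and \textsc{Parity}$(k)$.
(i) If $O\in\F$ and $|O|\le k$, then $OPT\ge f(O)/2$.
(ii) Every weakly fair lottery has $\E f(S)\le k^\eta+\ell+2+k\Pr[S\notin\F_\ell]$.
\end{lemma}
\begin{proof}
(i) For \textsc{Quota}$(k)$, select $O$. For \textsc{Parity}$(k)$, the imbalance $|O\cap V_1|-|O\cap V_2|$ lies in $[-k,k]$. The ball $B_0$ contains at least $k$ items of each group, so some $O'\subseteq B_0$ has the opposite imbalance. Select each of $O$ and $O'$ with probability $1/2$.

(ii) In both problems, weak fairness gives $\E|S|\le2k+k^2\le2k^2$. Use Lemma \ref{lem:f}(i) when $S\in\F_\ell$, and $f\le k$ otherwise. \qed
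\end{proof}

The next lemma says that, without a limit on size, $\F_\ell$ competes with almost every $k$-set under every submodular objective. This is where Theorem \ref{thm:conc} enters.

\begin{lemma}\label{lem:heavy}
Given a non-negative submodular function $h$, one can compute in polynomial time, with $O(n^2)$ value queries, a set $H(h)$ of $n/k^3$ items with the following property. For every $\ell\ge0$ and every $S$ with $|S|\le k$ and $|S\cap H(h)|\le\ell$,
\[\max_{A\in\F_\ell}h(A)\ge(1-1/k)\,h(S).\]
\end{lemma}
\begin{proof}
Let $w(y)=\E_x[h(y\mid B_x)^+]$ for uniform $x$, and let $H=H(h)$ consist of the $n/k^3$ items with largest $w(y)$. Let $L=\max_{A\in\F_\ell}h(A)$, so that $G\le L$. By Theorem \ref{thm:conc}, the average of $w$ is at most $10Mk^{-7.5}L\le k^{-6}L$. Hence $w(y)\le k^{-3}L$ for $y\notin H$.

Since $\delta\le1/4$, Hoeffding's inequality shows that each item lies in $B_x$ with probability at most $e^{-d/8}\le k^{-3}$. By (\ref{eq:sample}) and submodularity,
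\begin{align*}
(1-k^{-3})\,h(S)&\le\E_x\,h(B_x\cup S)\\
&\le\E_x\,h\big(B_x\cup(S\cap H)\big)+\sum_{y\in S\setminus H}w(y)\ \le\ (1+k^{-2})L.
\end{align*}
The last step uses $B_x\cup(S\cap H)\in\F_\ell$. Finally, $(1-k^{-3})/(1+k^{-2})\ge1-1/k$. \qed
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
It remains to hide a valuable set from the algorithm.

\begin{lemma}\label{lem:hide}
For every black-box algorithm making $q\le2^\ell/(4k)$ queries, there are a set $O$ with $|O|\le k$ and $f(O)\ge k/4$, and a $(1-1/k)$-solver for $\F_\ell\cup2^O$, on which the output lies outside $\F_\ell$ with probability at most $1/k$.
\end{lemma}
\begin{proof}
For every non-negative submodular $h$, fix a maximizer $A(h)$ over $\F_\ell$. Let $O$ be the set formed by $k$ independent uniform items. The solver for $\F_\ell\cup2^O$ returns $A(h)$ whenever this is a valid $(1-1/k)$-approximate answer. Otherwise it returns an exact maximizer.

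Fix the algorithm's random choices, and run it on the family $\F_\ell$ with the solver $h\mapsto A(h)$. This run does not depend on $O$, and its output lies in $\F_\ell$. The run on $\F_\ell\cup2^O$ is identical unless one of these at most $q$ fixed queries receives a different answer. There are two kinds of queries.
\begin{itemize}
\item By Lemma \ref{lem:heavy}, a solver call on $h$ is answered differently only if $|O\cap H(h)|>\ell$. This has probability at most $\binom k{\ell+1}k^{-3(\ell+1)}\le2^{-\ell}$.
\item A membership test on $S$ is answered differently only if $S\notin\F_\ell$ and $S\subseteq O$. Such an $S$ has more than $\ell$ items, so this has probability at most $(k/n)^{\ell+1}\le2^{-\ell}$.
\end{itemize}
Averaged over $O$, the probability of an output outside $\F_\ell$ is thus at most $q2^{-\ell}\le1/(4k)$. By Markov's inequality, with probability at least $3/4$ over $O$ it is at most $1/k$. By Lemma \ref{lem:f}(ii) and $f\le k$, we have $f(O)\ge k/4$ with probability at least $1/3$. Some $O$ has both properties. \qed
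\end{proof}

To finish, take $\eta=\epsilon/2$ and $\ell=\lceil k^\eta\rceil$. For large $k$ we have $2^{k^{\epsilon/3}}\le2^\ell/(4k)$, so Lemma \ref{lem:hide} applies. On the resulting family, Lemma \ref{lem:fair}(i) gives $OPT\ge k/8$. If the output is weakly fair, Lemma \ref{lem:fair}(ii) gives
\[\E f(S)\le k^\eta+\ell+3\le3k^{\epsilon/2}\le k^{-1+\epsilon}\cdot OPT\]
for large $k$. This proves Theorem \ref{thm:main}. \qed

\section{Applications}
The construction also answers three questions about submodular optimization that do not mention fairness. In this section $\eta=\epsilon/2$ and $\ell=\lceil k^\eta\rceil$, the number $k$ is large, and black-box algorithms make at most $2^{k^{\epsilon/3}}$ queries.

\subsection{Adding a Cardinality Constraint}
Consider maximizing $f(S)$ over the sets $S\in\F$ with $|S|\le k$. Any randomized algorithm for this problem produces a fair lottery for \textsc{Quota}$(k)$. The valuable sets in the proofs of Theorems \ref{thm:main} and \ref{thm:np} have at most $k$ items, so both proofs apply unchanged.

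\begin{proposition}
Given a $(1-1/k)$-solver for $\F$, no black-box algorithm maximizes coverage functions over $\{S\in\F:|S|\le k\}$ with a ratio better than $k^{-1+\epsilon}$. Over the families $\F_\varphi$, beating the ratio $n^{-c}$ is NP-hard.
\end{proposition}

\subsection{Submodular Maximization with Item Costs}
Tang and Yuan \cite{ty} remark that a submodular function minus item costs can be negative, so algorithms for non-negative functions do not directly solve \textsc{FairMax}. For general $\F$, no reformulation can avoid this problem.

Take $m=1$, $g_1(S)=|S|$ and $\omega_1=-1/k$. By Lemma \ref{lem:f}(i), every $A\in\F_\ell$ has $f(A)-|A|/k\le k^\eta+\ell$. On the family given by Lemma \ref{lem:hide}, the left side of (\ref{eq:fairmax}) therefore has expectation at most $k^\eta+\ell+1$. For $S=O$, the right side is at least $\rho k/4-1$. Comparing the two gives the following.

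\begin{proposition}
If a black-box algorithm with a $(1-1/k)$-solver achieves (\ref{eq:fairmax}) in expectation for coverage functions with a uniform item cost, then $\rho\le k^{-1+\epsilon}$, whatever the value of $\mu\in[0,1]$.
\end{proposition}

\subsection{Truncations of Submodular Functions}
The natural way to impose a budget through a solver is to hand it the \emph{truncation} $f_k(S)=\max\{f(T):T\subseteq S,\,|T|\le k\}$, or a submodular function close to it. For a matroid rank function, the truncation is itself submodular. For any monotone submodular $f$ with $f(\emptyset)=0$, the submodular function $h(S)=k\max_{y\in S}f(\{y\})$, with $h(\emptyset)=0$, satisfies $f_k\le h\le kf_k$. This trivial bound is nearly optimal.

Indeed, let $f$ be our coverage function, and let $h$ be submodular with $f_k\le h\le\Gamma f_k$. By Lemma \ref{lem:f}(i), $h\le2\Gamma k^\eta$ on $\F_0$. A set $O$ of $k$ independent uniform items avoids $H(h)$ with probability at least $1-k^{-2}$, and has $f(O)\ge k/4$ with probability at least $1/3$. Fix an $O$ with both properties. Lemma \ref{lem:heavy} with no outliers gives $\max_{A\in\F_0}h(A)\ge h(O)/2\ge k/8$. We conclude the following.

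\begin{proposition}
For the coverage function $f$ on $k^D$ items, every submodular $h$ with $f_k\le h\le\Gamma f_k$ has $\Gamma\ge k^{1-\eta}/16$.
\end{proposition}

\section{Discussion on Other Variants of Fairness and Utility}
We next look at two changes to the model. Relaxing parity does not help, but restricting the objective does.

\subsection{Proportional Fairness}
In practice parity is often relaxed. The $80\%$-rule asks that $\E|S\cap V_t|\ge0.8\,\E|S\cap V_{t'}|$ for all $t,t'$. A weaker rule only gives the minority a share $\tau$ of the selection, that is, $\E|S\cap V_1|\ge\tau\,\E|S|$. Let $1/k\le\tau\le1/2$. Exact parity implies both rules, so neither has a smaller optimum than \textsc{Parity}$(k)$. Since $|V_1|=k$, each rule forces $\E|S|\le k^2$, and this makes the lottery weakly fair for \textsc{Parity}$(k)$.

\begin{proposition}
The lower bounds of Theorems \ref{thm:main} and \ref{thm:np} hold for lotteries that must satisfy the $80\%$-rule, or a minimum share $\tau\in[1/k,1/2]$ for one group.
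\end{proposition}

Thus a guaranteed \emph{number} of places for a group can be added to any solver, while a guaranteed \emph{share} of the places cannot.

\subsection{Gross Substitutes Objectives}
Gross substitutes valuations form a subclass of the monotone submodular functions that includes additive functions and weighted matroid rank functions. We use three standard facts (see \cite[Section 2]{dffp}). The class is closed under adding a non-negative additive function. It is closed under the convolution $(f_1\star f_2)(S)=\max_{T\subseteq S}(f_1(T)+f_2(S\setminus T))$. The greedy algorithm finds a set that maximizes value minus item prices.

Let $f$ be gross substitutes and let each $g_t$ be additive. Write $\sum_t\omega_tg_t=a-b$, where $a$ and $b$ are non-negative and additive, and define
\[h(S)=\max_{T\subseteq S}\,(f+a-b)(T)=\big((f+a)\star b\big)(S)-b(S).\]
The first expression shows that $h$ is non-negative, monotone and computable by the greedy algorithm. The second shows that it is submodular. Call a $\rho$-solver on $h$, and let $A$ be the subset of its answer that attains the maximum above. Then $A\in\F$, and $(f+a-b)(A)\ge\rho h(S)\ge\rho(f+a-b)(S)$ for all $S\in\F$. This is (\ref{eq:fairmax}) with $\mu=\rho$, so the theorems of \cite{ty} give the following.

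\begin{proposition}
For a gross substitutes objective and additive group utilities, a $\rho$-solver for any down-closed family yields a $(\rho,\rho)$-approximation for \textbf{P.A} and a feasible $\rho$-approximation for \textbf{P.B}, up to an arbitrarily small additive error.
\end{proposition}

\section{Conclusion}
Lower quotas can be added to any algorithm for submodular maximization. We have shown that upper quotas, parity and proportional shares cannot. For a single quota or parity constraint, the best black-box guarantee is essentially that of a lottery over single items. Algorithms for these constraints must therefore use the structure of the feasible family or of the objective.

Our hard families are built for the purpose, and the exponent $c$ in Theorem \ref{thm:np} is small. We do not know the best exponent in terms of $n$, or whether NP-hardness holds with the tight factor $k^{1-\epsilon}$. We also do not know whether the rate $2^{-\Omega(\delta^4d)}$ in Theorem \ref{thm:conc} can be improved to the classical $2^{-\Omega(\delta^2d)}$.

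\section{Appendix}
\subsection{Proof of Theorem \ref{thm:np}}
We replace the hidden random set by codewords that encode satisfying assignments. If a submodular function values a codeword noticeably more than every set in $\F_\ell$, then by Lemma \ref{lem:heavy} the codeword has many items in $H(h)$. List decoding then finds it.

\paragraph{Constructing the family.}
Use the instance of Section \ref{sec:instance} with $\eta=1/2$, so that $D$ is an absolute constant. Let $N$ be the length of $\varphi$. By adding unused variables, regard $\varphi$ as a formula in $N$ variables. Let $k$ be the least power of two that is at least $(DN)^{2D}$ and at least a sufficiently large constant. Then $n=k^D$ is polynomial in $N$. Set
\[\ell=\lfloor k^{1-1/(2D)}\rfloor,\qquad b=\lceil k^{1-1/D}\rceil.\]
Let $K$ be the field with $k$ elements. Identify $V$ with $K^D$ row by row, so that addition is $\oplus$. Compute an irreducible polynomial $E\in K[Y]$ of degree $N$, which takes deterministic polynomial time in characteristic two \cite{shoup}. For $p\in K[Y]$ of degree less than $N$ and $i\in[D]$, let $p_i=p^{\,b^{i-1}}\bmod E$. For $u\in K^D$, define
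\[O_{p,u}=\big\{(p_1(a),\dots,p_D(a))+au\ :\ a\in K\big\}.\]
This set has at most $k$ items. Call $p$ \emph{accepting} if its $N$ coefficients lie in $\{0,1\}$ and form a satisfying assignment of $\varphi$. Let $\F_\varphi$ consist of $\F_\ell$ and all subsets of the sets $O_{p,u}$ with $p$ accepting and $u\in K^D$. This family is down-closed.

The following lemma is the decoding argument of \cite{pv,guv}, adapted to the shift $u$.

\begin{lemma}\label{lem:decode}
Given $H\subseteq V$ with $|H|\le n/k^3$, one can compute in deterministic polynomial time a list that contains every pair $(p,u)$ with $|O_{p,u}\cap H|>\ell$.
\end{lemma}
\begin{proof}
Treat each of the $n$ values of $u$ separately. The set $H_u=\{y-au:y\in H,\ a\in K\}$ has at most $k^{D-2}<b^D$ points. Solving a linear system in $b^D\le n$ unknowns gives a non-zero polynomial $P\in K[Z_1,\dots,Z_D]$ that vanishes on $H_u$ and has degree less than $b$ in each variable.

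Suppose $|O_{p,u}\cap H|>\ell$. Then $P(p_1(Y),\dots,p_D(Y))$ has more than $\ell$ roots in $K$. Its degree is at most $DN(b-1)\le DNk^{1-1/D}\le k^{1-1/(2D)}$, and hence at most $\ell$. So it is the zero polynomial. Reducing modulo $E$ shows that $p$, as an element of the field $K[Y]/(E)$, is a root of
\[P^*(Z)=P(Z,Z^b,\dots,Z^{b^{D-1}}).\]
Distinct monomials of $P$ give distinct powers of $Z$, so $P^*$ is non-zero. Its degree is less than $b^D\le n$. In characteristic two, its roots can be found in deterministic polynomial time \cite{berlekamp}. \qed
\end{proof}

\paragraph{Testing membership.}
We test whether $S\in\F_\ell$ by trying all centers $x$. If $S\notin\F_\ell$, then $|S|>\ell$. If in addition $|S|>k$, we reject. Otherwise we apply Lemma \ref{lem:decode} with $H=S$. The list contains every $(p,u)$ with $S\subseteq O_{p,u}$, and we check whether one of these pairs has an accepting $p$. This proves (a).

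\paragraph{Maximizing a submodular function.}
Given $h$, compute $H(h)$ and apply Lemma \ref{lem:decode} to it. Consider the following polynomially many subfamilies of $\F_\varphi$, each of which is a partition matroid:
\begin{itemize}
\item $\{S:|S\setminus B_x|\le\ell\}$, for each $x\in V$;
\item all subsets of $O_{p,u}$, for each listed pair with $p$ accepting.
\end{itemize}
Run a $\rho$-approximation algorithm on each subfamily and return the best set found.

Let $S^*$ maximize $h$ over $\F_\varphi$. If $S^*$ belongs to one of the subfamilies, we obtain at least $\rho h(S^*)$. Otherwise $S^*\subseteq O_{p,u}$ for an unlisted pair, so $|S^*|\le k$ and $|S^*\cap H(h)|\le\ell$. By Lemma \ref{lem:heavy}, a subfamily of the first kind contains a set of value at least $(1-1/k)h(S^*)$. In both cases the ratio is at least $(1-1/k)\rho$.

For monotone $h$, the set $O_{p,u}$ is optimal in a subfamily of the second kind. In a subfamily of the first kind, adding $\ell$ items greedily to $B_x$ achieves \cite{nwf}
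\[\rho=1-(1-1/\ell)^\ell\ge1-e^{-1-1/(2\ell)}\ge1-\frac1e+\frac1{3e\ell}.\]
Since $k/\ell\ge k^{1/(2D)}\ge DN\ge3e$, we get $(1-1/k)\rho\ge\rho-1/k\ge1-1/e$. This proves (b).

\paragraph{Establishing the gap.}
Suppose $\varphi$ is satisfiable, and fix an accepting $p$. For uniform $u$ and distinct $a,a'\in K$, the items of $O_{p,u}$ indexed by $a$ and $a'$ differ by a fixed vector plus $(a-a')u$, which is uniform. By Lemma \ref{lem:f}(ii), some $u$ has $f(O_{p,u})\ge k/2$. Lemma \ref{lem:fair}(i) then gives $OPT\ge k/4$.

If $\varphi$ is unsatisfiable, then $\F_\varphi=\F_\ell$. By Lemma \ref{lem:fair}(ii), every weakly fair lottery has value at most
\[\sqrt k+\ell+2\ \le\ 2k^{1-1/(2D)}\ =\ 8n^{-1/(2D^2)}\cdot k/4\ \le\ n^{-c}\cdot k/4,\]
where $c=1/(3D^2)$ and $k$ is large. This proves (c). \qed

\end{document}
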